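# The optimal memory exponent for approximate 2-means fixed points with few passes in fixed dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On massive datasets, the $K$-means algorithm is often run on a small summary that is refined, pass after pass, near the cluster boundaries. We study how much memory any such scheme needs, for $K=2$ and a fixed dimension $d$. The goal is a pair of centroids that one Lloyd iteration over the entire dataset moves by at most $\varepsilon$ times the diagonal of its bounding box. For $d\ge2$, we give a deterministic algorithm with logarithmically many passes and $\varepsilon^{-2(d-1)/(d+2)}$ bits, up to factors polylogarithmic in $1/\varepsilon$ and in the size and range of the data. For every $d\ge3$, we prove that this exponent is optimal, even for randomized algorithms with $\varepsilon^{-o(1)}$ passes. With a single pass and $d\ge2$, the exponent is at least $2d/(d+1)$. Recursive refinement therefore gives a polynomial saving over every one-pass summary.

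## 1 Introduction

Clustering methods for massive data seldom keep all the instances at hand. They scan the dataset a few times and compute on a small set of representatives. This article asks how small that set can be if the result must pass the usual convergence test on the original data.

### 1.1 $K$-means problem and its fixed points

Given a dataset $D\subset\mathbb R^d$, the **$K$-means problem** asks for a set $C$ of $K$ centroids minimizing $\sum_{x\in D}\min_{c\in C}|x-c|^2$. An iteration of **Lloyd's algorithm** [2] assigns each instance to its closest centroid and moves each centroid to the center of mass of its cluster.

Throughout, $K=2$ and $d$ is a constant. The dataset is a multiset of $n$ instances of $\{-\Delta,\dots,\Delta\}^d$, not all equal, and $l$ is the diagonal length of its smallest bounding box.

**Definition 1.** A pair $(c_1,c_2)$ is an *$\varepsilon$-fixed point* if, with ties assigned to $c_1$, neither cluster is empty and each $c_i$ lies within $\varepsilon l$ of the center of mass of its cluster.

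**Definition 2.** A *$p$-pass algorithm with $s$ bits* reads $D$ $p$ times in the same adversarial order, retains $s$ bits between instances, and answers from its final state. It knows $\varepsilon$ and upper bounds on $n$ and $\Delta$. Computation and random bits are free. It must succeed with probability at least $2/3$.

### 1.2 Earlier work

Four lines of work are closely related.

- **Recursive partitions.** The Boundary Weighted $K$-means algorithm (BW$K$M) of Capó, Pérez and Lozano [1] replaces blocks of instances by their centers of mass and splits the blocks that may meet a cluster boundary. Its authors prove that a weighted fixed point is a fixed point on $D$ when all blocks are well assigned [1, Theorem 3]. They also propose stopping when the centroids barely move. Definition 1 applies that test to an iteration over $D$.

- **One-pass summaries.** Coresets preserve the error function [3], and about $\varepsilon^{-2d/(d+1)}$ representatives preserve the mass of every halfspace up to $\varepsilon$ [4]. Sums $\sum_x|\langle x,y\rangle|$ can be compressed by zonotope approximation [5, 6]. Li, Lin and Woodruff [7] give nearly tight sketching and streaming bounds for these sums. Their lower bounds concern arbitrary queries, whereas we ask for any one fixed point.

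- **Hardness of clustering.** There are lower bounds on the iterations of Lloyd's algorithm [8, 9] and on the communication needed to approximate the global optimum [10]. The Hartigan–Wong local search is PLS-hard in unbounded dimension [11]. None of these results bounds the memory needed to find a fixed point.

- **General local search.** Stationary points can be trapped by evaluating a function on hyperplanes [12, 13, 14]. Hidden paths yield query lower bounds [15] and communication lower bounds for graphs and potential games [16, 17]. There, the potential can be designed freely, while here it must arise from a dataset.

### 1.3 Motivation and contribution

The analysis in [1] leaves two questions.

- **Problem 1.** *Is refinement provably better than the best one-pass summary?*
- **Problem 2.** *How far can it be improved, if any block shape, cutting criterion or other summary is allowed?*

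For $K=2$, we answer the first when $d\ge2$ and the second when $d\ge3$. Set
$$\alpha_d=\frac{2(d-1)}{d+2}.$$
With logarithmically many passes, the memory exponent $\alpha_d$ is attainable (Theorem 1). For $d\ge3$, it cannot be lowered with $\varepsilon^{-o(1)}$ passes (Theorem 2). One pass requires a strictly larger exponent (Theorem 3). The table evaluates the exponents of $1/\varepsilon$ in three of the dimensions used in the experiments of [1].

| | general $d\ge3$ | $d=3$ | $d=5$ | $d=19$ |
|---|---|---|---|---|
| One pass, lower bound | $2d/(d+1)$ | $3/2$ | $5/3$ | $19/10$ |
| Logarithmically many passes, optimal | $\alpha_d$ | $4/5$ | $8/7$ | $12/7$ |

The main result is Theorem 2. Its proof has three tasks.

- **Task 1:** Turn a smooth function into a dataset such that *every* approximate fixed point reveals an approximate stationary point.
- **Task 2:** Hide a path in random tables so that few passes cannot find its end.
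- **Task 3:** Draw the path in $\mathbb R^d$ without spurious stationary points, auxiliary dimensions or loss in the exponent.

Section 2 describes the algorithm, Section 3 presents the lower bounds, and Section 4 lists open cases. All proofs are in the Appendix.

## 2 A boundary-based algorithm

The algorithm refines a box of candidate *separating hyperplanes*. It combines the notion of well assigned instances from [1] with zonotope approximation and the parallel trap of Hollender and Zampetakis [14].

### 2.1 A potential that is cheap to evaluate on slices

Let $\mu$ denote the average over $D$. After one pass, we translate and rescale so that $\mu x=0$ and $1\le\mu|x|^2\le4$. For the hyperplane $\langle x,u\rangle=\tau$, define
$$A_\pm=\mu\big(\pm(\langle x,u\rangle-\tau)\big)_+,\qquad g=A_++A_-,\qquad \Gamma=\frac{A_+A_-}{|u|^2}=\frac{g^2-\tau^2}{4|u|^2}.$$
The last equality holds because $A_--A_+=\tau$. The value of $\Gamma$ depends only on the hyperplane.

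**Definition 3.** A *root box* is given by an index $j$ and a scale $S$. It uses the normalization $u_j=1$ and the coordinates $y=((u_i)_{i\ne j},\tau/S)$, with $|u_i|\le2$. Either $S=1$ and $|\tau|\le4$, or $S$ is a signed power of two with $2\le|S|\le2\sqrt{dn}$ and $1/2\le\tau/S\le4$.

There are $O(\log n)$ root boxes. Since $|x|\le2\sqrt n$, every hyperplane with $\Gamma>0$ lies in one of them at distance at least $1/2$ from its boundary.

**Lemma 1.** *Let $0<\eta<1/2$. Let $B$ be a sub-box of a root box, with longest side $\sigma$, and let $H$ be a slice of $B$ orthogonal to an axis, both described by $O(\log(n/\eta))$ bits. One pass with $\eta^{-\alpha_d}\operatorname{polylog}(n\Delta/\eta)$ bits determines $\Gamma$ on all of $H$ up to an error $O(\eta\sigma)$.*

### 2.2 Construction of the sequence of thinner boxes

Take $\eta=c\varepsilon/\log^2(n/\varepsilon)$, where $c$ is a small constant, and let $C$ be a large constant.

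> **Algorithm 1**
>
> **Step 1:** Find a hyperplane with $\Gamma=\Omega(1/\log n)$. Estimate $\Gamma$ on all faces of all root boxes and find the maximizer of the estimate. Let $y$ be the better of these two hyperplanes. Let $B$ be a root box containing $y$ at distance at least $1/2$ from $\partial B$. Set $\zeta=C\eta$.
>
> **While** the longest side of $B$ exceeds $\eta/n$:
>
> - **Step 2:** Estimate $\Gamma$ on the two slices that cut this side into thirds. Let $y^*$ maximize the estimate minus $\zeta|y^*-y|$ on them. Evaluate $\Gamma(y^*)$ exactly, and move $y$ to $y^*$ if $\Gamma(y^*)\ge\Gamma(y)+\zeta|y^*-y|$.
> - **Step 3:** Discard the outer third of $B$ farther from $y$, and add $C\eta$ to $\zeta$.
>
> **Step 4:** Write $y$ as $(u,\tau)$ with $|u|=1$. Let $d_+=A_+/\mu\{\langle x,u\rangle>\tau\}$. Return $c_1=(\tau-d_+)u$ and $c_2=(\tau+d_+)u$.

**Theorem 1.** *For fixed $d\ge2$ and $0<\varepsilon<1/2$, Algorithm 1 deterministically finds an $\varepsilon$-fixed point with $O(\log(n/\varepsilon))$ passes and $\varepsilon^{-\alpha_d}\operatorname{polylog}(n\Delta/\varepsilon)$ bits.*

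## 3 Lower bounds

**Theorem 2.** *Fix $d\ge3$ and $\beta>0$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, finding an $\varepsilon$-fixed point with at most $\varepsilon^{-c}$ passes requires $\varepsilon^{-\alpha_d+\beta}$ bits. This holds on datasets with $n,\Delta\le\varepsilon^{-O(1)}$.*

**Theorem 3.** *Fix $d\ge2$ and $\beta>0$. For all sufficiently small $\varepsilon$, finding an $\varepsilon$-fixed point in one pass requires $\varepsilon^{-2d/(d+1)+\beta}$ bits, on datasets with $n,\Delta\le\varepsilon^{-O(1)}$.*

In both proofs, $q$ is a large integer depending on $d$ and $\beta$, and $R$ is a power of two that is sufficiently large in terms of $d$ and $q$. We put
$$m=R^q,\qquad q'=(d+3)q.$$
We write $X\lesssim Y$ when $X\le R^\kappa Y$ for an exponent $\kappa$ depending **only on $d$**. The hidden factor is thus an arbitrarily small power of $m$ when $q$ is large. Terms $o(1)$ refer to $R\to\infty$.

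### 3.1 From smooth functions to datasets

We represent functions as superpositions of univariate profiles, as is done for ReLU networks [18]. A bounded dataset only provides a restricted set of directions.

**Definition 4.** A function $f:\mathbb R^d\to\mathbb R$ has *cost* at most $B$ if
$$f(w)=\int f_\theta(\langle\theta,w\rangle)\,d\pi(\theta),\qquad \int\|f_\theta\|_{C^2[-R,R]}\,d\pi(\theta)\le B,$$
for a finite measure $\pi$ on the unit vectors with $\theta_1\ge1/R$.

**Lemma 2.** *Let $d\ge2$, $0<\delta\le B$, $U\ge1$ and $0<\varepsilon\le\delta/(BUR^\kappa)$, for a suitable $\kappa=\kappa(d)$. Let $\Phi$ be a polynomial of degree at most $2q+2$ with coefficients bounded by $B$. Let $f_1,\dots,f_J$ be smooth functions of cost at most $B/J$ each.*

*There are multisets $D_0,\dots,D_J$, whose union has $n,\Delta\le(J/\varepsilon)^{O(1)}$, with the following properties. Apart from the numerical parameters, $D_0$ depends only on $\Phi$, and $D_i$ only on $f_i$. Suppose that $f=\sum_if_i$ satisfies $|f|\le U\delta$ and*
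$$|\nabla f(w)|\le\delta,\qquad\langle w,\nabla\Phi(w)\rangle\le-3\delta|w|\qquad\text{for }|w|\ge1.$$
*Then every $\varepsilon$-fixed point of the union determines, by a rule independent of $\Phi$ and the $f_i$, a point $w$ such that*
$$|\nabla\Phi(w)+\nu\nabla f(w)|\le\delta\quad\text{for some }\nu\in[0.99,1.01].$$

The next result shows that random signs give square-root cancellation in the cost.

**Lemma 3.** *Let $\psi\in C_c^\infty(\mathbb R^d)$ be real, with*
$$|\hat\psi(\lambda\theta)|\le|\theta_1|^{q'}E(\theta)(1+|\lambda|)^{-d-5}\qquad(\lambda\in\mathbb R,\ |\theta|=1)$$
*and $\sup E\lesssim m$. Let $V\subset\mathbb R^d$ have $\lesssim m^d$ points, at most $W(\theta)$ of which lie in any slab of unit width orthogonal to $\theta$. Let $1\le\rho\lesssim m$, and let $Z_v$ be independent uniform signs. Then $\sum_{v\in V}Z_v\psi(\rho w-v)$ is within $\lesssim1/m$, in $C^1(\mathbb R^d)$, of a smooth function with expected cost*
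$$\lesssim m^2\int_{S^{d-1}}E(\theta)\sqrt{W(\theta)}\,d\theta.$$

### 3.2 A hidden path

Let $T=(d-1)\log_2m$ and $L=(p+1)T$. Let the jumps $a_1,\dots,a_L\in\mathbb Z^{d-1}$ run cyclically through the $T$ vectors $2^ie_k$, where $0\le i<\log_2m$ and $1\le k<d$. Independent uniform bits $b_j$ define a path
$$v_0=0,\qquad v_j=v_{j-1}+b_ja_j.$$
Its displacement over any $T$ consecutive levels is uniform on $\{0,\dots,m-1\}^{d-1}$.

An *edge* of level $j$ is a pair $(v,b)\in\{0,\dots,(p+1)m\}^{d-1}\times\{0,1\}$. Each level has $M$ players, and each player holds a table of signs indexed by the edges of that level. The sign of the path edge $(v_{j-1},b_j)$ is $+1$. All other signs are independent and uniform.

In each of $p$ rounds, every player writes $s$ bits on a blackboard, in decreasing order of level. Planting a common entry among many players and reversing the order of the levels are standard streaming devices [19, 20].

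**Lemma 4.** *Let $J=LM$. If the blackboard determines $v_L$ with probability at least $1/2$, then*
$$m^{d-1}<4000\,J^3p\,\big(s+\ln(20Jp)\big).$$

### 3.3 Drawing the path with straight tubes

Each edge becomes a tube of width $O(1)$ and length about $m$, whose height is proportional to the average of its signs. The path is then a rising ridge, and the other tubes form low noise.

Two features give the exact exponent. First, the tubes consist of almost straight pieces joined by very short turns. Their cost is then that of a single layer of $m^{d-1}$ bumps, namely $m^{(d+2)/2}$. Second, tubes with very different directions travel in separate lanes, which prevents the noise from creating stationary points. The lanes are the reason for requiring $d\ge3$. Taking $\varepsilon\approx m^{-(d+2)/2}$ gives $s\approx m^{d-1}\approx\varepsilon^{-\alpha_d}$.

## 4 Conclusions

For two clusters and fixed $d\ge3$, the memory exponent for finding an $\varepsilon$-fixed point with logarithmically many passes is $2(d-1)/(d+2)$. The lower bound applies to every variant of BW$K$M that guarantees such a point, makes $\varepsilon^{-o(1)}$ passes and stores polylogarithmically many bits per block. Any such variant needs $\varepsilon^{-\alpha_d+o(1)}$ blocks in the worst case.

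In the plane, we obtain the upper exponent $1/2$ and a separation from one pass, but no multi-pass lower bound. The optimal exponent for $K>2$ also remains open. Our results concern memory and passes, and we make no claim about running time.

## Appendix

The first proof separates the well assigned instances from those on the boundary.

**Proof of Lemma 1.** Call $x$ *well assigned* if the affine function $\ell_x(y)=\langle x,u\rangle-\tau$ does not vanish on $B$. The contribution of these instances to $g=\mu|\ell_x|$ is determined exactly by their number and center of mass on each side.

Every other instance has $|\ell_x|=O(\sigma(|x|+|S|))$ on $B$. If $|S|\ge2$, it also has $|x|=\Omega(|S|)$. Since $\mu|x|^2\le4$, these instances contribute $O(\sigma/|S|)$ to $g$.

We use the following theorem of Matoušek [6], which builds on [5]; for $d=2$ it is classical polygon approximation. *For any finite family of vectors $x_i\in\mathbb R^d$, there are $O(\eta^{-\alpha_d}\log(1/\eta))$ vectors $x_j'$ such that $\sum_j|\langle x_j',y\rangle|$ is within a factor $1\pm\eta$ of $\sum_i|\langle x_i,y\rangle|$ for all $y$.*

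Such a family can be maintained in one pass by merging and reducing along a binary tree, with accuracy $\eta/O(\log n)$ per level (see also [7]). Rounding to $O(\log(n\Delta/\eta))$ bits adds a negligible error.

On the $(d-1)$-dimensional slice $H$, each $\ell_x$ is a linear form in $d$ homogeneous coordinates. We therefore obtain $g$ up to $O(\eta\sigma/|S|)$. Since $g=O(|S|)$ and $|u|\ge1$, this gives $\Gamma$ up to $O(\eta\sigma)$. ∎

Next, we show that the box traps a nearly stationary hyperplane.

**Proof of Theorem 1.** Some coordinate has $\mu x_i^2\ge1/d$. Values with $|x_i|<1/\sqrt{2d}$ contribute at most $1/(2d)$, and the rest fall in $O(\log n)$ dyadic classes. One pass thus finds $u=\pm e_i$ and $t>0$ with
$$t^2\mu\{t\le\langle x,u\rangle<2t\}=\Omega(1/\log n).$$
For $\tau=t/2$ we have $A_-\ge t/2$, so $\Gamma\ge\gamma$ for some $\gamma=\Omega(1/\log n)$. The value $\Gamma(y)$ never decreases afterwards.

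The algorithm maintains
$$\Gamma(y')<\Gamma(y)+\zeta|y'-y|\qquad\text{for all }y'\in\partial B.\tag{1}$$
Lemma 1 gives this after Step 1. A move in Step 2 preserves it, by the triangle inequality. After that step, all $y'$ on the two slices satisfy
$$\Gamma(y')\le\Gamma(y)+\zeta|y'-y|+O(\eta\sigma).$$
The face created in Step 3 is at distance at least $\sigma/6$ from $y$, so adding $C\eta$ to $\zeta$ establishes (1) there.

There are $O(\log(n/\varepsilon))$ iterations. As $\Gamma$ is $O(n)$-Lipschitz in a root box, the maximizers may be chosen on a grid of mesh $\eta\sigma/n$. This proves the bounds on passes and memory.

Fix the final cluster $P=\{\langle x,u\rangle>\tau\}$, and put $\pi=\mu(P)$ and $z=\mu(x\mathbf 1_P)$. Both clusters are nonempty, since $\Gamma>0$. The smooth function
$$\bar\Gamma(u,\tau)=\frac{(\langle z,u\rangle-\pi\tau)(\langle z,u\rangle+(1-\pi)\tau)}{|u|^2}$$
is obtained by freezing the signs in $g$. Hence $\bar\Gamma\le\Gamma$, with equality at $y$. Its Hessian in the box coordinates is $O(n)$.

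By (1), $y$ is interior to $B$. Following the ray in the direction $\nabla\bar\Gamma(y)$ to $\partial B$ and applying (1) gives $|\nabla\bar\Gamma(y)|\le\zeta+O(\eta)$. By homogeneity, after normalizing to $|u|=1$ we have $|\nabla_u\bar\Gamma|=O(\zeta)$ and $|\partial_\tau\bar\Gamma|=O(\zeta/|S|)$.

Let $d_-=A_-/(1-\pi)$, and let $z_\perp$ be the component of $z$ orthogonal to $u$. Differentiating $\log\bar\Gamma$ gives
$$\Big|\frac1{d_-}-\frac1{d_+}\Big|=O\Big(\frac{\zeta}{\gamma|S|}\Big),\qquad |z_\perp|\Big(\frac1{A_+}+\frac1{A_-}\Big)=O(\zeta/\gamma).$$
Both $d_\pm$ are at most $l$, and the one belonging to the larger cluster is at most $2g=O(|S|)$. Thus $|d_+-d_-|$, $|z_\perp|/\pi$ and $|z_\perp|/(1-\pi)$ are all $O(\zeta l/\gamma)$.

The two centers of mass are $(\tau+d_+)u+z_\perp/\pi$ and $(\tau-d_-)u-z_\perp/(1-\pi)$. Since $\zeta/\gamma=O(c\varepsilon)$, the output is an $\varepsilon$-fixed point for small $c$. ∎

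In the following construction, a heavy instance pins one centroid at the origin. The other centroid is then governed by the stationary points of $g(a)/|a|^2$, where now
$$g(a)=\int(\langle x,a\rangle-1)_+\,d\mu(x)$$
and $\mu$ is an unnormalized measure. We make $g$ a prescribed perturbation of $|a|^2$ near $e_1$, and exclude all other fixed points.

**Proof of Lemma 2.** Write $a=e_1+z$, and set
$$r=\frac1{UR^{\kappa_1}},\qquad r_0=\sqrt d\,r,\qquad r_1=2C_0Rr,\qquad \xi=c_1/B,\qquad \kappa=\kappa_1+2.$$
The large constants $C_0,\kappa_1$ depend on $d$, and the small constant $c_1$ depends on $d$ and $q$. In this proof, $O(\cdot)$ depends only on $d$.

*Step 1: Light instances.* If $y_1=1$, a mass $1+b$ at $y/(1+b)$ contributes $(\langle y,z\rangle-b)_+$ to $g$. We specify the light instances by a nonnegative measure on the pairs $(y,b)$. We use the identity
$$\int_{-t}^{t}(s-b)_+\,db=\tfrac12(s+t)^2-\tfrac12(|s|-t)_+^2.\tag{2}$$
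Since $y_1=1$, a measure with $\int yy^{\mathsf T}=I$ has mass one and mean $e_1$.

The polynomial $f_0(w)=|e_1+rw|^2\Phi(w)$ is a sum of univariate polynomials in $\langle y,w\rangle$, where $y$ ranges over a grid in $\{1\}\times[-1,1]^{d-1}$ with $2q+5$ values per axis. This follows by duality, since no nonzero form of degree at most $2q+4$ vanishes on that grid. Thus $f_0$ is also a superposition of profiles, with total $C^2[-2C_0,2C_0]$ norm $O_q(B)$.

Let $\chi$ be a smooth cutoff equal to one on $[-C_0,C_0]$ and supported in $[-2C_0,2C_0]$. For each profile of $f_i$, $0\le i\le J$, put
$$y=\theta/\theta_1,\qquad Q(s)=\xi r^2(\chi f_{i,\theta})(\theta_1s/r).$$
Then $Q$ is supported in $[-r_1,r_1]$, and $Q(s)=\int(s-b)_+Q''(b)\,db$.

Let $\sigma_i'$ be the image of $\sup|Q''|\,d\pi_i(\theta)$ under $\theta\mapsto y$. Put $\omega_0=1/2$, and $\omega_i=1/(2J)$ for $i\ge1$. As $|y|\theta_1=1$, a small $c_1$ ensures $\|\int yy^{\mathsf T}d\sigma_i'\|\le\omega_i/10$.

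Add atoms of norm $O(1)$ to obtain a measure $\sigma_i\ge\sigma_i'$ with second moment $\omega_iI$. This only requires prescribing the mass, mean and positive definite covariance of their last $d-1$ coordinates. The measure
$$Q''(b)\,d\pi_i\,db+d\sigma_i\,db,\qquad |b|\le r_1,$$
is nonnegative. We place it in $D_i$.

Together, the $Q''$ terms contribute a function bounded by $r^2$, with gradient bounded by $r$, that equals $\xi r^2(f_0+f)(z/r)$ for $|z|\le C_0r$. On that ball, the $\sigma_i$ terms contribute $|z|^2/2+r_1z_1+r_1^2/2$. Their gradient is $1$-Lipschitz everywhere.

We also place in $D_0$ the measure $d\sigma\,db$ on $|b|\le r_0$, where $\sigma$ is the uniform probability on the vectors $e_1\pm\sqrt{d-1}\,e_k$, $k\ge2$. By (2), it contributes
$$|z|^2/2+r_0z_1+r_0^2/2-P(z),$$
where $P\ge0$ is convex and vanishes for $|z|\le r$. This contribution has gradient $O(r)$ everywhere.

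The light instances have total mass $O(r_1)$, norm at most $2R$, and first coordinate in $[0.9,1.1]$.

*Step 2: Heavy instances.* All of these go in $D_0$. Put mass $1/\varepsilon$ at the origin. For $k\ge2$, take the *chain points* $2e_1\pm te_k$, with $t=\frac12(3/2)^j$ for $j=0,1,\dots$ up to the first $t\ge10dR$. List them as $x^1,\dots,x^G$ by nondecreasing $t$. Give $x^i$ the mass $\lambda^i$, where $\lambda=\lambda(d)$ is small. Since $G=O(\log R)$, we can choose $\kappa_1$ so that $r_1R^2\le\lambda^{G+1}$.

Add an *anchor* so that it and the chain points have total mass $1-r_0-r_1+(r_0^2+r_1^2)/2$ and first moment $(2-r_0-r_1)e_1$. The anchor has mass $1+O(\lambda)$ and position $2e_1+O(\lambda)$.

Whenever the anchor and all chain points satisfy $\langle x,a\rangle>1$, we obtain
$$|\nabla g-2e_1|\le|z|+O(r),\qquad g=1+2z_1+O(|z|^2+r^2),\tag{3}$$
with constants independent of $C_0$. Moreover,
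$$g=|a|^2+\xi r^2(f_0+f)(z/r)-P(z)\qquad\text{for }|z|\le C_0r.\tag{4}$$

*Step 3: Rounding.* Separately in each $D_i$, move all mass to the nearest point of $\varepsilon\mathbb Z^d$. Round the masses to multiples of a common, sufficiently small unit $(\varepsilon/J)^{O(1)}$. After rescaling, these are multisets of the stated size and range.

The light measure has bounded density in $b$. Hence, for $|z|\le1/2$, rounding changes its mass and first moment in the open or closed halfspace $\langle x,a\rangle\ge1$ by $O(\varepsilon R)$. The heavy instances move by $O(\varepsilon)$. Before rescaling, $l=O(R)$.

*Step 4: Location of the fixed points.* In any $\varepsilon$-fixed point, the cluster containing the origin has a centroid $c_o=O(\varepsilon R)$. Let $c$ be the other centroid, and call its cluster *outer*. Each cluster is the intersection of the dataset with a convex set.

Suppose that the anchor is not outer. The light instances lie in the convex hull of the origin and the chain points, so some chain point is outer. Let $x^i$ be the first one. The decay of the masses gives $|c-x^i|=O(\lambda)|x^i|$. Let $x$ be the preceding point on its ray, or the anchor if there is none. Then $|x-x^i|\le|x|/2$, so $x$ is closer to $c$ than to $c_o$. This is a contradiction, and so the anchor is outer.

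Suppose now that $x^i$ is the first chain point that is not outer. Then $c=2e_1+O(\lambda^i|x^i|+r_1R)$. Since $|x^i|=O((3/2)^i)$, we get $\langle x^i,c\rangle=4+O(\lambda)$ and $|c|^2=4+O(\lambda)$. This makes $x^i$ outer, again a contradiction.

Thus all chain points are outer, and $c=2e_1+O(r_1R)$.

*Step 5: Stationarity.* The outer cluster is cut off by the hyperplane $\langle x,a\rangle=1$, where
$$a=\frac{2(c-c_o)}{|c|^2-|c_o|^2},\qquad c=\frac{2a}{|a|^2}+O(\varepsilon R).$$
Up to $O(\varepsilon R)$, its first moment is $\nabla g$ and its mass is $m_0=\langle a,\nabla g\rangle-g$. Therefore $\nabla g=2m_0a/|a|^2+O(\varepsilon R)$. Taking the inner product with $a$ gives $m_0=g+O(\varepsilon R)$, so
$$\nabla\big(g/|a|^2\big)=O(\varepsilon R).\tag{5}$$
Equations (3) and (5) give $2|z|\le|z|+O(r+|z|^2)$. Since $z=o(1)$, we have $|z|\le C_0r$ for a suitable $C_0$.

Put $w=z/r$ and $\nu=|a|^{-2}$. By (4) and (5), the vector
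$$\nabla\Phi(w)+\nu\nabla f(w)-(\xi r)^{-1}\nabla_z\big(P/|a|^2\big)$$
has norm $O(rU\delta+\varepsilon R/(\xi r))\le\delta$.

Convexity gives $\langle z,\nabla P\rangle\ge P$, and therefore $\langle z,\nabla(P/|a|^2)\rangle\ge0$. If $|w|\ge1$, the radial component of the displayed vector would be at most $-3\delta+1.01\delta$, which is impossible. Hence $|w|<1$, where $P$ vanishes. ∎

The cost of a random sum follows from Fourier inversion in polar coordinates.

**Proof of Lemma 3.** We have $\psi(X)=\int_{\theta_1>0}\psi_\theta(\langle\theta,X\rangle)\,d\theta$, with the real profiles
$$\psi_\theta(s)=(2\pi)^{-d}\int_{\mathbb R}|\lambda|^{d-1}\hat\psi(\lambda\theta)e^{i\lambda s}\,d\lambda .$$
By Plancherel's theorem, $\|\psi_\theta\|_{H^4}=O(\theta_1^{q'}E(\theta))$. Discarding the directions with $\theta_1<1/R$ changes the sum, in $C^1$, by $O(\rho|V|R^{-q'}\sup E)\lesssim1/m$.

For a remaining direction, let $F_\theta(s)=\sum_vZ_v\psi_\theta(s-\langle\theta,v\rangle)$. The Sobolev inequality on unit intervals gives
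$$\sum_v|\psi_\theta^{(i)}(s-\langle\theta,v\rangle)|^2=O\big(W(\theta)E(\theta)^2\big),\qquad i\le3.$$
On $I=[-R\rho,R\rho]$, the $C^2$ norm of $F_\theta$ is at most a constant times $\sum_{i\le3}\|F_\theta^{(i)}\|_{L^k(I)}$, for any $k\ge2$. By Khintchine's inequality, its expectation is $O(\sqrt k\,|I|^{1/k}E(\theta)\sqrt{W(\theta)})$. Take $k=\log m$ and integrate over $\theta$. Rescaling by $\rho$ multiplies the $C^2$ norm by at most $\rho^2\lesssim m^2$. ∎

To bound what the players learn, we compare the protocol with a simulation that advances $T$ levels per round.

**Proof of Lemma 4.** We may assume that the protocol is deterministic. Put $N=m^{d-1}$ and $H=p(s+\ln(20Jp))$, and suppose that $N\ge4000J^3H$.

At any time, each player has a set $S$ of tables consistent with its earlier messages. The simulation first draws the path. A player of level $j$ is *blind* in round $r$ if $j>rT$.

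- A blind player draws its next message as if its table were uniform in $S$.
- Any other player also conditions on the sign of its path edge being $+1$. If that is impossible, it sends an arbitrary message.

Let $S^*$ be a player's set after its last blind message, or the set of all tables if it is never blind. Let $\operatorname{bias}(e)$ be the mean of the sign of $e$ over $S^*$. Given the path, the real tables are independent. The real probability of a transcript therefore equals its simulated probability times
$$\prod_{\text{players}}\big(1+\operatorname{bias}(v_{j-1},b_j)\big).\tag{6}$$

We now work in the simulation. With probability at least $19/20$, every blind message has conditional probability at least $2^{-s}/(20Jp)$. In that case every $S^*$ has density at least $e^{-H}$. For a set of that density, subadditivity of entropy and Pinsker's inequality give $\sum_e\operatorname{bias}(e)^2\le2H$. So at most $200J^2H$ edges have bias below $-1/(10J)$.

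Suppose that a player of level $j$ is last blind in round $r$. Everyone who precedes it in that round is also blind. Its set $S^*$ thus depends only on $b_1,\dots,b_{(r-1)T}$ and the coins of the simulation. Since $j-1\ge rT$, its path edge takes each value with conditional probability at most $1/N$.

By a union bound, with probability at least $9/10$ all factors in (6) are at least $1-1/(10J)$. Their product is then at least $9/10$.

The simulated transcript depends on the path only through $b_1,\dots,b_{pT}$, so its answer is correct with probability at most $1/N$. The real protocol therefore errs with probability at least $0.9(0.9-1/N)>1/2$. ∎

We can now carry out Task 3. From here on, $O(\cdot)$ may depend on $d$ and $q$.

**Proof of Theorem 2.** Assume that $L\le R^{1/(4q)}$, and set $M=R^7$.

*Step 1: The cross-section.* Take a smooth radial bump $\varphi_0$ on $\mathbb R^{d-1}$ that equals one for $|u|\le1/2$, vanishes for $|u|\ge1$, and has negative radial derivative in between. Take $k\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,q'-1$.

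Let $\varphi$ be $\varphi_0$ minus its convolution, in the variable $u_1$, with $\eta k(\eta\,\cdot)$. This convolution has $C^1$ norm $O(\eta)$. For a small constant $\eta$, there are therefore constants $\varrho\ge1$ and $c_\varphi>0$ such that:

- $\varphi$ is supported in $|u|\le\varrho$ and equals $\partial_1^{q'}$ of a smooth compactly supported function;
- $\varphi\ge0.9$ for $|u|\le1/2$;
- $\langle u,\nabla\varphi(u)\rangle\le-c_\varphi$ whenever $1/4\le\varphi(u)\le3/4$.

*Step 2: The tubes.* Since $d\ge3$, we can choose a standard basis vector $a_j^\perp$ of $\mathbb R^{d-1}$ orthogonal to $a_j$. Define a smooth curve $\gamma_j(t)$ that starts at zero and moves only in the three middle fifths of $[j-1,j]$:

1. It moves by $3\varrho a_j^\perp$, with all derivatives $O(1)$.
2. In the *fast phase*, it moves by $6\varrho a_j$ at constant velocity, except for smooth acceleration and deceleration periods of duration $1/m$.
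3. It moves by $-3\varrho a_j^\perp$, with all derivatives $O(1)$.

As a function of $mt$, this curve has all derivatives of positive order $O(1)$.

Let $\chi_0,\dots,\chi_L$ be a smooth partition of unity on $\mathbb R$, with derivatives $O(1)$, that passes from $\chi_j$ to $\chi_{j+1}$ within $|t-j|\le1/10$. Write $\bar t=t+R$. Let $h\ge0$ be smooth, supported in $[-R-2,L+1]$, nondecreasing for $t\le L$, and equal to $(\bar t+2)^2$ on $[-R-1,L]$. We can take $h$ and its derivatives to be $O(R^2)$. The tubes are
$$\psi_0=h(t)\chi_0(t)\varphi(u),\qquad \psi_{j,v,b}=h(t)\chi_j(t)\,\varphi\big(u-6\varrho v-b\gamma_j(t)\big).$$

At most four tubes contain a given point, and **their velocities differ by $O(1)$**. Outside the fast phases, all velocities are $O(1)$. During a fast phase, the tubes with $b=0$ and those with $b=1$ are disjoint, because their centers have $a_j^\perp$-coordinates in $6\varrho\mathbb Z$ and $3\varrho+6\varrho\mathbb Z$, respectively.

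A player of level $j$ with table $Z$ takes the function $M^{-1}\sum_{v,b}Z(v,b)\psi_{j,v,b}$. The sum of these functions and $\psi_0$ is
$$F(u,t)=h(t)\varphi(u-\gamma(t))+\mathcal N(u,t).$$
Here $\gamma$ follows the path, with $\gamma=0$ for $t\le0$ and $\gamma=6\varrho v_L$ for $t\ge L$. The noise $\mathcal N$ collects the other edges. By Hoeffding's inequality, all its coefficients are at most $R^{-3}$ in absolute value with probability $1-o(1)$. We assume this event.

*Step 3: Every stationary point reveals $v_L$.* Choose a large constant $t_0$ and then a larger constant $A$. Define
$$\vartheta(t)=1+At^{2q},\qquad \Phi=-\frac{\bar t^2}{2}-\frac{\vartheta(t)|u|^2}{2m^2},\qquad G=\Phi+\nu F,$$
where $\nu\in[0.99,1.01]$. We claim that
$$|\partial_tG|\le\tfrac1{10}\ \text{ and }\ |\nabla_uG|\le\tfrac1m\quad\Longrightarrow\quad|u-6\varrho v_L|\le\varrho.\tag{7}$$
There are four cases, of which the first three are impossible.

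(i) *The point lies in no tube.* Then $|u|\le m/\vartheta$, so $|\bar t|\le1/10+|\vartheta'|/\vartheta^2$. The last term is bounded and tends to zero as $|t|\to\infty$. Hence $|\bar t|\le1/5$ and $|u|\le1/m$. Such a point lies in the tube $\psi_0$.

(ii) *The point lies in a tube and $\bar t\le t_0$.* Only $\psi_0$ is present, with $h\le(t_0+2)^2$ and $\vartheta/m^2\ge A/2$. For large $A$, the bound on $\nabla_uG$ forces $|u|\le1/2$. As $\vartheta'\le0$ here, $\partial_tG\ge-\bar t+0.8h'\ge1$.

(iii) *The point lies in a tube, $\bar t>t_0$ and $t\le L$.* Let $\mathbf v=\gamma'(t)$ if $|u-\gamma(t)|\le\varrho$. Otherwise, let $\mathbf v$ be the velocity of any tube containing the point. Put $\partial=\partial_t+\langle\mathbf v,\nabla_u\rangle$. Since $|\mathbf v|=O(m)$, the hypothesis gives $\partial G=O(1)$.

The bound on velocity differences gives $\partial\mathcal N=O(1/R)$, and also $\nabla_u\mathcal N=O(1/R)$. The second term of $\Phi$ contributes $O(1/R)$ to $\partial G$ when $t\le-1$. When $t\ge-1$, we have $|u|=O(Lm)$, and it contributes $O(L^{2q+1})=o(R)$. Therefore
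$$2\nu(\bar t+2)\,\varphi(u-\gamma)=(1+o(1))\,\bar t+O(1).$$
For large $t_0$, this forces $\varphi(u-\gamma)\in[1/4,3/4]$. Consequently,
$$\langle u-\gamma,\nabla_uG\rangle\le-\nu c_\varphi h-\vartheta\,\langle u-\gamma,u\rangle/m^2+o(1).$$
The middle term is nonpositive for $t\le0$ and is $o(1)$ for $t\ge0$. This contradicts $|\nabla_uG|\le1/m$.

(iv) *The point lies in a tube and $t>L$.* All tubes are at rest. If $|u-6\varrho v_L|>\varrho$, then $\partial_tG=-(1+o(1))R$. This proves (7).

*Step 4: The cost.* Use the coordinates $X=(u,mt)$. Each tube is $\partial_1^{q'}\Psi$ for a compactly supported $\Psi$. Cut $\Psi$ into at most three pieces, using smooth cutoffs of unit width in $X_d$ at the ends of the fast phase.

For the fast piece, let $e$ be its constant direction, normalized by $e_d=1$. For the other pieces, let $e=(0,\dots,0,1)$. In both cases $|e|=O(1)$. For each piece $\Psi_*$, the function $\partial_e\Psi_*$ and its derivatives are $\lesssim1/m$, except on a range of $X_d$ of length $O(1)$, where they are $\lesssim1$. Thus, for every fixed multi-index $\iota$,
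$$\|\partial^\iota\Psi_*\|_{L^1}\lesssim m,\qquad\|\partial^\iota\partial_e\Psi_*\|_{L^1}\lesssim1.$$
Taking Fourier transforms shows that the tube satisfies the hypothesis of Lemma 3 with
$$E(\theta)\lesssim\sum_e\min\{m,\,1/|\langle\theta,e\rangle|\}.$$

A player's tubes form two families of translates by a lattice in the hyperplane $X_d=0$. Writing $\theta=(\theta_u,\theta_d)$, we have $W(\theta)\lesssim m^{d-2}/|\theta_u|$. Near $\theta_u=0$ we have $|\langle\theta,e\rangle|\ge1/2$, so
$$\int|\theta_u|^{-1/2}\min\{m,\,1/|\langle\theta,e\rangle|\}\,d\theta=O(\log m).$$

Put $w=X/(10Rm)$. Lemma 3 replaces each player's function, and also $\psi_0$, by a function of expected cost $\lesssim m^{(d+2)/2}$. Conditioning one sign to be $+1$ at most doubles this expectation.

There are $J=LM+1\lesssim1$ functions, and their total error in $C^1$ is $\lesssim1/m=o(1)$. By Markov's inequality, with probability at least $0.99$ all costs are at most $B/J$, for some $B\lesssim m^{(d+2)/2}$. We may assume that $B$ also bounds the coefficients of $\Phi$ in the variable $w$, since these are $\lesssim m^2$.

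*Step 5: The reduction.* The tubes lie in $|w|\le1/2$. For $|w|\ge1$,
$$\langle w,\nabla_w\Phi\rangle\le-100R^2|w|^2+10R^2|w|\le-3|w|.$$
Lemma 2 thus applies with $\delta=1$ and $U=O(R^2)$, provided that $\varepsilon\le m^{-(d+2)/2}R^{-\kappa_2}$ for some $\kappa_2=\kappa_2(d)$. The point it yields has $|\nabla_wG|\le2$, and so reveals $v_L$ by (7).

The players order their multisets by decreasing level and simulate the streaming algorithm, writing its memory on the blackboard. The last player also supplies the multisets of $\Phi$ and $\psi_0$. A player whose cost is too large supplies nothing. They succeed with probability at least $2/3-0.01-o(1)$, so Lemma 4 gives $s\ge m^{d-1}R^{-\kappa_3}$ with $\kappa_3=\kappa_3(d)$.

Given $\varepsilon$, take the largest power of two $R$ with $R^{q(d+2)/2+\kappa_2}\le1/\varepsilon$. Since
$$\frac{q(d-1)-\kappa_3}{q(d+2)/2+\kappa_2}\longrightarrow\alpha_d\qquad(q\to\infty),$$
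a large $q$ gives $s\ge\varepsilon^{-\alpha_d+\beta}$. Finally, for small $c$, the condition $p\le\varepsilon^{-c}$ implies $L\le R^{1/(4q)}$. ∎

In one pass, the end of the stream can probe any of $m^d$ locations, which gives the larger exponent.

**Proof of Theorem 3.** Take the function $\varphi$ above in dimension $d$, and a point $X_0$ with $\nabla\varphi(X_0)\ne0$. A first player holds uniform signs $Z_v$, for $v\in\{1,\dots,m\}^d$. A second player holds a uniform index $v^*$. They take, respectively,
$$F(X)=\sum_vZ_v\varphi(X-6\varrho v),\qquad \Phi(X)=-\tfrac A2|X-X^*|^2,$$
where $X^*=6\varrho v^*+X_0$ and $A$ is a large constant. Put $w=X/(Rm)$.

Lemma 3 applies with $E=O(1)$ and $W=O(m^{d-1})$. With probability at least $0.99$, it gives a cost at most $B\lesssim m^{(d+3)/2}$. Lemma 2 then applies with $J=1$, $\delta=m$ and $U=1$, provided that $\varepsilon\le m^{-(d+1)/2}R^{-\kappa_4}$ for some $\kappa_4=\kappa_4(d)$.

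An $\varepsilon$-fixed point thus yields a point $X$ with
$$A(X-X^*)=\nu\nabla F(X)+o(1).$$
Hence $X-X^*=O(1/A)$, and the right side equals $\nu Z_{v^*}\nabla\varphi(X_0)+O(1/A)+o(1)$. The sign of $\langle X-X^*,\nabla\varphi(X_0)\rangle$ is therefore $Z_{v^*}$.

A one-pass algorithm reading $D_1$ and then $D_0$ lets the second player recover a uniformly chosen one of $m^d$ random bits, with probability at least $0.65$, from one message of $s$ bits. The lower bound for the index problem [21] gives $s=\Omega(m^d)$. Choosing the largest admissible $R$ and a large $q$ proves the theorem. ∎
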